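# An exponential inequality for the distribution function of a multivariate kernel density estimator, with sharp lower bounds and applications to adaptive estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Giné and Nickl proved an exponential inequality for the uniform distance between the integrated kernel density estimator and the empirical distribution function $F_n$ on $\mathbb R$. For the usual kernels it fails at the optimal bandwidths in dimension $d\ge2$. We construct a kernel of sparse grid type, equal to the usual one when $d=1$, for which the inequality holds in every dimension. For smoothness $t$ and the mean-square optimal bandwidth, the distance is of order $n^{-(t+d)/(2t+d)}(\log n)^{d-1/2}$. For $d\ge2$, no rate-optimal density estimator does better, even in the power of the logarithm. We also determine, for all $d$, the smallest distance to $F_n$ that is compatible with a given sup-norm error for the density. This yields an estimator on $\mathbb R^d$ that adapts over Hölder balls in sup-norm loss, without tail conditions, and stays within the smallest possible distance of $F_n$ for every sample.

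**Keywords** Kernel density estimator · Exponential inequalities · Hyperbolic cross · Plug-in property · Adaptive estimation · Brownian sheet

**Mathematics Subject Classification** Primary: 62G07; Secondary: 60E15, 62G30

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$ with law $P$, density $p_0$ and distribution function $F$, and let $F_n$ be the empirical distribution function. If a rate-optimal density estimator has a distribution function within $o_P(n^{-1/2})$ of $F_n$, then it has the plug-in property of Bickel and Ritov [2] for the class of orthants. Quantitative statements of this kind go back to Kiefer and Wolfowitz [11]. For the distribution function $F_n^K(h)$ of the kernel estimator on the line, and $p_0\in\mathsf C^t(\mathbb R)$, Giné and Nickl [5, Theorem 1] proved

$$\Pr\big(\sqrt n\|F_n^K(h)-F_n\|_\infty>\lambda\big)\le2\exp\{-L\min(\lambda^2/h,\sqrt n\lambda)\}\tag{1}$$

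for $\lambda\ge\Lambda_0\max(\sqrt{h\log(1/h)},\sqrt nh^{t+1})$. They used (1) to estimate $F$ efficiently and $p_0$ adaptively with a single estimator.

They also asked whether (1) extends to $d>1$ [5, Sect. 3, item 6]. With the common multivariate kernels the bias of $F_n^K(h)$ remains of order $h^{t+1}$, so they expected an analogue only when $\sqrt nh^{t+1}\to0$. This excludes the optimal bandwidth $n^{-1/(2t+d)}$. Later work treats wavelet and spline estimators on the line [6,7], limit theorems for multivariate estimators built from dilations of one kernel [16], and the plug-in property for classes defined by reproducing kernels [20]. Adaptive sup-norm estimation of a multivariate density alone is treated in [14]. We know of no earlier version of (1) at optimal bandwidths for $d\ge2$.

Our first result removes this restriction by changing the kernel. Theorem 1 gives (1) in every dimension, with $h$ replaced by $h^d$ and $h^{t+1}$ by $h^{t+d}$, up to explicit logarithmic factors. It reduces to (1) when $d=1$. The estimator is still a convolution of the empirical measure, and as a density estimator it has the usual bias and variance.

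Our second result concerns optimality. The lower bounds in [5] are for particular kernel estimators. Theorem 2 applies to all estimators, at every bounded continuous density, and shows that the threshold for $\lambda$ in Theorem 1 is sharp for $d\ge2$ at the mean-square optimal bandwidth. Together with its converse, Proposition 2, it gives the following for every Hölder density. With probability tending to one,

$$\inf\big\{\|q-p_0\|_\infty:\|F_q-F_n\|_\infty\le\varepsilon_n\big\}\asymp\frac{(\log n)^{\omega}}{n\varepsilon_n},\qquad \omega:=\max(1,d-\tfrac12),\tag{2}$$

whenever $n^{-1+a}\le\varepsilon_n\le n^{-1/2-a}$ for some $a>0$. Here $F_q$ is the distribution function of $q$.

Our third result, Theorem 3, extends the adaptation over Hölder balls in [5, Theorem 2] to $\mathbb R^d$. It also replaces the guaranteed distance $O((n\log n)^{-1/2})$ to $F_n$ by a polynomially smaller one, which is best possible.

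The kernel uses Smolyak's construction [19], with index sets of the kind studied by Griebel and Knapek [8]. Sparse grids have been used in density estimation for computational reasons, see, e.g., [17]. The lower bound rests on the small ball estimate for the Brownian sheet, due to Talagrand [21] for $d=2$ and completed for $d\ge3$ in the recent preprints of Bilyk, Neumayer and Ullrich [3] and Wengiel [24]. None of our upper bounds depends on that estimate. The upper bound in (2) uses the complex Riesz products of Salem and Zygmund [18].

Like all estimators based on higher order kernels, ours may take negative values. We do not address the size of the constants, or the computation of the estimator in Theorem 3.

## 2 Basic notation

We write $P_n=n^{-1}\sum_i\delta_{X_i}$, $\mu f=\int f\,d\mu$ and $\Pr=P^{\mathbb N}$. Inequalities between vectors are coordinatewise. For a finite signed measure or an integrable function $\mu$, we write $F_\mu(x)$ for its integral over $(-\infty,x]$. The Hölder space $\mathsf C^t(\mathbb R^d)$ has the norm $\|\cdot\|_{t,\infty}$. This is the sum of the sup-norms of the derivatives of order at most $\lfloor t\rfloor$ and, for noninteger $t$, of the $(t-\lfloor t\rfloor)$-Hölder constants of those of order $\lfloor t\rfloor$. We set $\|\cdot\|_{0,\infty}=\|\cdot\|_\infty$. The constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters of the statement at hand.

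For $k\in\mathbb N_0^d$ let $|k|=\sum_ik_i$, $|k|_\infty=\max_ik_i$ and $k^-=((k_i-1)_+)_i$. A dyadic box of *shape* $k$ in $[0,1)^d$ is a product of dyadic intervals of lengths $2^{-k_i}$, and $E_k$ averages a function over these boxes. Put $\Delta_k=\bigotimes_i(E_{k_i}-E_{k_i-1})$, with $E_{-1}=0$. The range of $\Delta_k$ is spanned by Haar functions $\chi_{k,R}$, one for each box $R$ of shape $k^-$, with $|\chi_{k,R}|=1_R$.

The orthogonal projection $\Pi_m=\sum_{|k|\le m}\Delta_k$ has range $S_m$, of dimension $N_m\lesssim2^mm^{d-1}$. Its kernel equals $N_m$ on the diagonal, and through this kernel $\Pi_m$ also acts on measures. For $f_x=1_{[0,x]}$, the function $\Delta_kf_x$ is bounded by 1 and supported in one box of shape $k^-$. Hence, for $m\ge1$,

$$\|f_x-\Pi_mf_x\|_1+\|f_x-\Pi_mf_x\|_2^2\lesssim2^{-m}m^{d-1},\qquad\|\Pi_mf_x\|_\infty\lesssim m^d.\tag{3}$$

## 3 An exponential inequality for the distribution function of a multivariate kernel estimator

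Let $K:\mathbb R\to\mathbb R$ be symmetric and integrable with $\int K=1$, and let $K_h=h^{-1}K(\cdot/h)$. We say that $K$ has order $r$ if $\int|y|^r|K(y)|dy<\infty$ and $\int y^bK(y)dy=0$ for all integers $1\le b<r$.

Given $0<h\le1/2$, put $\ell=\log(1/h)$, $j=\lfloor\log_2(1/h)\rfloor$ and $h_k=2^{j-k}h$, so that $2^{-k-1}<h_k\le2^{-k}$. Define

$$\varphi_0=K_{h_0},\qquad\varphi_k=K_{h_k}-K_{h_{k-1}}\quad(k\ge1),$$

and $\varphi_k(x)=\prod_i\varphi_{k_i}(x_i)$ for $k\in\mathbb N_0^d$. The sum of the $\varphi_k$ over $|k|_\infty\le j$ is the usual product kernel with bandwidth $h$. We sum over a larger set. Let $m$ be the largest integer with $2^mj^{d-1}\le2^{dj}$, so that $j\le m\le dj$, and let

$$\Gamma=\{k:|k|\le m\}\cup\{k:|k|+|k|_\infty\le(d+1)j\}.$$

The first set serves to approximate orthants, and the second to approximate $p_0$. The estimator is

$$p_n^K(h)(x)=\frac1n\sum_{i=1}^n\mathbb K_h(x-X_i),\qquad\mathbb K_h=\sum_{k\in\Gamma}\varphi_k,\tag{4}$$

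and $F_n^K(h)$ is its distribution function. For $d=1$ the sum telescopes to $\mathbb K_h=K_h$.

Since $F$ contains the marginal distribution functions, the smoothness assumption has to cover partial integrals of $p_0$. For $\emptyset\ne I\subseteq\{1,\dots,d\}$ set

$$p_I(x)=\int_{y_{I^c}\le x_{I^c}}p_0(x_I,y_{I^c})\,dy_{I^c},$$

with $p_I=p_0$ when $I^c$ is empty. For $t\ge0$, let $\mathcal P(t,D)$ be the set of densities for which every $p_I$ has a version with $\|p_I\|_{t,\infty}\le D$. For $d=1$ this just says $\|p_0\|_{t,\infty}\le D$. In general it holds, for some $D$, if $p_0\in\mathsf C^t(\mathbb R^d)$ has compact support. By a partition of unity, it also holds if the $\mathsf C^t$-norms of $p_0$ on the cubes $z+[-1,1]^d$, $z\in\mathbb Z^d$, are summable.

**Theorem 1** *Let $d\ge1$, $t\ge0$ and $p_0\in\mathcal P(t,D)$, and let $K$ have order $t+1$. Let $n\ge2$ and $(\log n/n)^{1/d}\le h\le1/2$. Put*

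$$\sigma^2=h^d\ell^{2d-2},\qquad\beta=h^{t+d}\ell^{d-1}\ \text{ if }t>0,\qquad\beta=\sigma^2\ \text{ if }t=0.$$

*There are positive constants $L,\Lambda_0$, depending only on $d,t,D,K$, such that for all $\lambda\ge\Lambda_0\max(\sigma\sqrt\ell,\sqrt n\beta)$,*

$$\Pr\big(\sqrt n\|F_n^K(h)-F_n\|_\infty>\lambda\big)\le2\exp\big\{-L\min(\lambda^2/\sigma^2,\sqrt n\lambda)\big\}.$$

We first record the properties of $\Gamma$.

**Lemma 1** *For every $t>0$,*

$$\sum_{k\in\Gamma}2^{|k|}\lesssim h^{-d},\quad\sum_{k\notin\Gamma}2^{-t|k|_\infty}\lesssim h^t,\quad\sum_{k\notin\Gamma}2^{-|k|}\lesssim\sigma^2,\quad\max_{k\notin\Gamma}2^{-|k|}\lesssim h^d\ell^{d-1}.$$

*Proof* At most $(l+1)^{d-1}$ indices have $|k|=l$, and $2^{-m}\asymp h^d\ell^{d-1}$. This gives the last two bounds, as well as $\sum_{|k|\le m}2^{|k|}\lesssim h^{-d}$.

Now put $u=|k|_\infty$ and $b=du-|k|\ge0$. At most $d(b+1)^{d-1}$ indices share a pair $(u,b)$, and the second set in $\Gamma$ is $\{u\le j+b/(d+1)\}$. Summing $2^{du-b}$ over this set, first in $u$, gives at most $C2^{dj}\sum_b(b+1)^{d-1}2^{-b/(d+1)}$. Summing $2^{-tu}$ over its complement gives at most $C2^{-tj}\sum_b(b+1)^{d-1}2^{-tb/(d+1)}$. Both series converge. □

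*Proof of Theorem 1* We have $F_n^K(h)(x)-F_n(x)=P_ng_x$, where

$$g_x(y)=F_{\mathbb K_h}(x-y)-1\{y\le x\}.$$

We bound the size, the moments and the bracketing numbers of these functions.

(a) *A uniform bound.* Let $\psi_k=F_{\varphi_k}$. In one variable, for $k\ge1$,

$$\psi_k(u)=\int_{u/h_{k-1}}^{u/h_k}K=\psi(u/h_k),\qquad\psi(u):=\int_{u/2}^uK.$$

These intervals of integration do not overlap, so $\sum_{k\ge0}|\psi_k(u)|\le2\|K\|_1$. Also, $\sum_{k\ge0}\psi_k(u)=1\{u>0\}$ for $u\ne0$. Taking products over the coordinates, we get $|g_x|\le U:=1+(2\|K\|_1)^d$ and

$$g_x(y)=-\sum_{k\notin\Gamma}\psi_k(x-y)\quad\text{for almost every }y.\tag{5}$$

(b) *Moments.* By Fubini's theorem, $\int\psi f=\int K(v)\int_v^{2v}f(u)\,du\,dv$ whenever $|f(u)|\lesssim1+|u|^t$. Thus $\int(1+|u|^t)|\psi(u)|du<\infty$, and $\psi$ annihilates polynomials of degree less than $t$. In one variable, Taylor's formula then gives, for $k\ge1$,

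$$\|\psi_k\|_1\lesssim2^{-k},\qquad\|\psi_k*f\|_\infty\lesssim2^{-k(t+1)}\|f\|_{t,\infty}.\tag{6}$$

Let $k\notin\Gamma$ and $I=\{i:k_i\ge1\}$, which is nonempty. Letting $x_{I^c}\to\infty$ in $p_I$ shows that the marginal density of the coordinates in $I$ is bounded by $D$. Therefore $P|\psi_k(x-\cdot)|\lesssim2^{-|k|}$. Moreover,

$$P\psi_k(x-\cdot)=\Big[\Big(\bigotimes_{i\in I}\psi_{k_i}\otimes\bigotimes_{i\notin I}K_{h_0}\Big)*p_I\Big](x).$$

Use the second bound in (6) in a coordinate where $k_i$ is largest, and $L^1$-norms in the other coordinates. This gives $|P\psi_k(x-\cdot)|\lesssim2^{-|k|-t|k|_\infty}$. From (5) and Lemma 1 we obtain

$$\sup_xP|g_x|\lesssim\sigma^2,\qquad\sup_x|Pg_x|\lesssim\beta.\tag{7}$$

(c) *Brackets.* Write $\mathbb K_h(y)dy-\delta_0=\mu^+-\mu^-$ for the Jordan decomposition. Then $g_x=g_x^+-g_x^-$, where $g_x^\pm(y)=F_{\mu^\pm}(x-y)$ is nondecreasing in $x$. The measure $\rho=P*(\mu^++\mu^-)$ is absolutely continuous, and its mass is at most $1+C\,\#\Gamma\lesssim h^{-d}$.

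Let $\eta=h^{t+d}$, so that $\eta\lesssim\min(\beta,\sigma^2)$. Cut each extended coordinate axis into $O(h^{-d}/\eta)$ intervals whose slabs have $\rho$-mass at most $\eta/d$. If $x$ lies in the resulting cell $[x',x'']$, then

$$g_{x'}^+-g_{x''}^-\le g_x\le g_{x''}^+-g_{x'}^-.$$

The $P$-means of the two bounds differ by $F_\rho(x'')-F_\rho(x')\le\eta$. Truncate all these bounds at $\pm U$, and call the resulting finite class $\mathcal G$. Then $\log\#\mathcal G\lesssim\ell$ and $\sup_x|P_ng_x|\le\max_{f\in\mathcal G}|P_nf|$. By (7), every $f\in\mathcal G$ satisfies $|Pf|\lesssim\beta$ and $Pf^2\le UP|f|\lesssim\sigma^2$.

For $\Lambda_0$ large we have $\sqrt n|Pf|\le\lambda/2$ on $\mathcal G$. Bernstein's inequality then bounds the probability in the theorem by

$$2\exp\{C\ell-c\min(\lambda^2/\sigma^2,\sqrt n\lambda)\}.$$

Since $nh^d\ge\log n$, we have $n\sigma^2\gtrsim\ell$, so the minimum is at least a constant times $\Lambda_0\ell$. Enlarging $\Lambda_0$ absorbs the term $C\ell$. □

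We turn to the consequences of Theorem 1 and to its optimality.

**1. A DKW-type inequality.** Kiefer [10] proved $\Pr(\sqrt n\|F_n-F\|_\infty>\lambda)\le C_de^{-\lambda^2}$. Hence, under the conditions of Theorem 1,

$$\Pr(\sqrt n\|F_n^K(h)-F\|_\infty>\lambda)\le Ce^{-c\lambda^2}\quad\text{for }2\Lambda_0\max(\sigma\sqrt\ell,\sqrt n\beta)\le\lambda\le\sqrt n.$$

If $h\to0$ and $\sqrt n\beta\to0$, then $F_n^K(h)$ also inherits the functional central limit theorem from $F_n$.

**2. The risk of the density estimator.** The additional terms in (4) do not change the order of the risk.

**Proposition 1** *Let $p_0\in\mathsf C^t(\mathbb R^d)$ with $t>0$, let $K$ be bounded and of order $t+1$, and let $n,h$ be as in Theorem 1. Then*

$$\|Ep_n^K(h)-p_0\|_\infty\lesssim\|p_0\|_{t,\infty}h^t,\qquad\sup_x\operatorname{Var}p_n^K(h)(x)\lesssim\frac{\|p_0\|_\infty}{nh^d}.$$

*If $K$ is also Lipschitz with compact support, there is $C_0=C_0(K,d)$ such that, with probability at least $1-2/n$,*

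$$\|p_n^K(h)-Ep_n^K(h)\|_\infty\le C_0\sqrt{1+\|p_0\|_\infty}\;s_n(h),\qquad s_n(h):=\sqrt{\frac{\log n}{nh^d}}.\tag{8}$$

*Proof* Taylor's formula in a coordinate where $k_i$ is largest gives $\|\varphi_k*p_0\|_\infty\lesssim\|p_0\|_{t,\infty}2^{-t|k|_\infty}$. The series $\sum_k\varphi_k*p_0$ therefore converges absolutely, and summing over cubes of indices shows that its sum is $p_0$. Lemma 1 gives the bias bound.

In one variable, $|\int\varphi_k\varphi_{k'}|\lesssim2^{\min(k,k')}=2^{(k+k')/2}2^{-|k-k'|/2}$. By Schur's test, $\|\mathbb K_h\|_2^2\lesssim\sum_{k\in\Gamma}2^{|k|}\lesssim h^{-d}$, which gives the variance bound.

For (8), consider the functions $h^d\mathbb K_h(x-\cdot)$. By Lemma 1 they are uniformly bounded, and their variances are $O(\|p_0\|_\infty h^d)$. They are supported within a fixed distance $r$ of $x$. They are Lipschitz in $x$ with constant $O(n)$, because $|k|_\infty\le dj$ on $\Gamma$.

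Let $Q$ be a probability measure and $0<\tau<1$. Only $O(\tau^{-2})$ unit lattice cubes have an $r$-neighbourhood of $Q$-mass above $\tau^2$. For $x$ outside these cubes, the function has $L^2(Q)$-norm $O(\tau)$. The covering numbers are therefore $O(\tau^{-2}(n/\tau)^d)$, and centering multiplies them by $O(1/\tau)$. Now (15) with $x=\log n$ gives (8). □

**3. Optimal bandwidths.** By Proposition 1, the bandwidth $h^*\asymp n^{-1/(2t+d)}$ gives the optimal root mean squared error $n^{-t/(2t+d)}$, pointwise and in $L^2$ on bounded sets. The bandwidth $h^{**}\asymp(\log n/n)^{1/(2t+d)}$ gives the optimal sup-norm rate (see [9,14])

$$r_n(t):=(\log n/n)^{t/(2t+d)}.$$

For $p_0\in\mathcal P(t,D)$ and $t>0$, Theorem 1 and the Borel–Cantelli lemma yield

$$\|F_n^K(h^*)-F_n\|_\infty=O_{a.s.}\big(n^{-(t+d)/(2t+d)}(\log n)^{d-1/2}\big),\tag{9}$$

$$\|F_n^K(h^{**})-F_n\|_\infty=O_{a.s.}\big((\log n/n)^{(t+d)/(2t+d)}(\log n)^{d-1}\big).\tag{10}$$

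Both rates are $o(n^{-1/2})$ for all $d$ and $t$.

**4. Lower bounds for arbitrary estimators.** In the next theorem, $q$ may depend in any way on the sample and on $p_0$. Recall that $\omega=\max(1,d-1/2)$.

**Theorem 2** *Let $p_0$ be bounded, with $p_0\ge c_0>0$ on a cube $Q_0$, and let $0<a<1/4$. There is $c>0$ such that, for every sequence $n^{-1+a}\le\varepsilon_n\le n^{-1/2-a}$, the following holds with probability tending to one. Every $q\in L^1(\mathbb R^d)$ with $\|F_q-F_n\|_\infty\le\varepsilon_n$ satisfies*

$$\|q-p_0\|_\infty\ge c\,\frac{(\log n)^\omega}{n\varepsilon_n}.$$

*If $d\ge2$, the same bound holds for $\|q-p_0\|_{L^2(Q_0)}$.*

*Proof* Suppose first that $d=1$, and put $\theta=18n\varepsilon_n^2/(a\log n)$. For large $n$, the interval $Q_0$ contains at least $n^{2a}$ disjoint intervals $I$ with $P(I)=\theta$. For each of them, $3\varepsilon_n$ is at most $\sqrt{a\log n}$ standard deviations of $P_n(I)$. The Berry–Esseen error is $O((n\theta)^{-1/2})=O(n^{-a}\sqrt{\log n})$, so

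$$\Pr\big((P_n-P)(I)>3\varepsilon_n\big)\ge n^{-a}$$

for large $n$. By Mallows' inequality (Sect. 5.1), one of these events occurs with probability at least $1-(1-n^{-a})^{n^{2a}}\to1$. On that interval $\int_I(q-p_0)\ge\varepsilon_n$, while $|I|\le\theta/c_0$. This proves the claim.

Now let $d\ge2$. It suffices to prove the $L^2$ bound. We pass to small subcubes, on which a Gaussian approximation in low dimension is enough.

(I) *Localization.* Put $\alpha=a/(6d)$ and $J=\lceil n^{3\alpha}\rceil$. Split $Q_0$ into congruent cubes $Q$ of volume $v\asymp n^{1+2\alpha}\varepsilon_n^2$. Then $v\to0$ and $nv\gtrsim n^{2a}$. Split each $Q$ into $N=J^d\asymp n^{a/2}$ congruent cells $C_z$, and define

$$Z^Q=\sqrt{nN/v}\,\big((P_n-P)(C_z)\big)_z\in\mathbb R^N.$$

Its covariance matrix is a diagonal matrix with entries at least $c_0$, minus a rank one matrix of norm at most $\|p_0\|_\infty^2v$. For large $n$ it is thus at least $s^2$ times the identity, where $s^2=c_0/2$.

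For $w\in\mathbb R^N$, let $G_w$ be the distribution function of the step function on $[0,1]^d$ that equals $\sqrt Nw_z$ on the $z$-th cell of side $1/J$. The $L^2$-norm of this step function is $|w|_2$. Since $G_w$ is affine in each variable on each cell, its sup-norm is attained at a grid point. Set

$$r=\frac{c(\log n)^{d-1/2}}{n\varepsilon_n},\qquad R=\frac rs\sqrt{\frac{2nv}{|Q_0|}},\qquad\delta=\frac{2^d\varepsilon_n}s\sqrt{\frac nv}\asymp n^{-\alpha},$$

and consider the closed, convex, symmetric set

$$\mathcal A=\{\zeta\in\mathbb R^N:\|G_{\zeta-w}\|_\infty\le\delta\text{ for some }w\text{ with }|w|_2\le R\}.$$

Suppose that $\|F_q-F_n\|_\infty\le\varepsilon_n$ and $\|q-p_0\|_{L^2(Q_0)}\le r$. At least half of the cubes $Q$ satisfy $\|q-p_0\|_{L^2(Q)}^2\le2r^2v/|Q_0|$. For such a cube, the vector

$$w_z=s^{-1}\sqrt{nN/v}\int_{C_z}(q-p_0)$$

has $|w|_2\le R$. At a grid point, $G_{Z^Q/s-w}$ equals $s^{-1}\sqrt{n/v}$ times the mass that $P_n-q\,dx$ gives to a box. That mass is at most $2^d\varepsilon_n$ in absolute value, so $Z^Q/s\in\mathcal A$. By Markov's inequality, the outer probability that such a $q$ exists is at most $2\max_Q\Pr(Z^Q/s\in\mathcal A)$.

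(II) *Gaussian approximation.* After standardization, the i.i.d. summands $Y$ of $Z^Q$ satisfy $E|Y|_2^2=N$ and $|Y|_2\lesssim\sqrt{N/v}$. The error in Bentkus' bound (16) is therefore $O(N^{7/4}/\sqrt{nv})=O(n^{-a/8})$. By Anderson's inequality, uniformly in $Q$,

$$\Pr(Z^Q/s\in\mathcal A)\le\Pr(\gamma\in\mathcal A)+o(1),$$

where $\gamma$ is standard normal in $\mathbb R^N$.

Realize $\gamma$ as the vector of normalized increments of a Brownian sheet $\mathbb B$ over the cells. Then $G_\gamma$ interpolates $\mathbb B$ on the grid. The paths of $\mathbb B$ are Hölder continuous of order $2/5$, so $\|\mathbb B-G_\gamma\|_\infty=O_P(J^{-2/5})=o_P(\delta)$. Hence

$$\Pr(\gamma\in\mathcal A)\le\Pr\Big(\inf_{\|g\|_2\le R}\|\mathbb B-F_g\|_\infty\le2\delta\Big)+o(1).$$

Here $R\delta$ is a fixed multiple of $c(\log n)^{d-1/2}$, and $\log(1/\delta)\sim\alpha\log n$. For $c$ small enough, Lemma 2 shows that the right side tends to zero. □

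Say that $Y_n$ is *of order at least* $b_n$ if $\lim_{\eta\downarrow0}\limsup_n\Pr(Y_n\le\eta b_n)=0$. Theorem 2 with $\varepsilon_n=\eta(\log n)^\omega/(nr_n)$ gives the following.

**Corollary 1** *Let $p_0$ be as in Theorem 2, and let $n^{-1/2+b}\le r_n\le n^{-b}$ for some $b>0$. Let $\hat p_n$ be any integrable estimator whose error at $p_0$ is $O_P(r_n)$, either in sup-norm or, if $d\ge2$, in $L^2(Q_0)$. Then $\|F_{\hat p_n}-F_n\|_\infty$ is of order at least $(\log n)^\omega/(nr_n)$.*

Let $d\ge2$. The choice $r_n=n^{-t/(2t+d)}$ shows that no estimator with the optimal mean squared error improves on (9). For $t>0$ and bounded $K$, the choice $r_n=(nh^d)^{-1/2}$ shows that the threshold $\sigma\sqrt\ell$ in Theorem 1 is sharp whenever $h\lesssim h^*$ and $h^d\ge n^{-1+b}$ for some $b>0$.

In sup-norm loss, the choice $r_n=r_n(t)$ shows that (10) is optimal among all estimators when $d=1$. For $d\ge2$ it leaves a factor $\sqrt{\log n}$, which a nonlinear estimator removes in the next section.

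## 4 Adaptive estimation of a multivariate distribution function and its density

Let $P$ now be an arbitrary law on $\mathbb R^d$, and fix $T>0$. We look for an estimator that attains the rate $r_n(t)$ whenever $P$ has a density in $\mathsf C^t(\mathbb R^d)$ with $t\le T$, and that is always as close to $F_n$ as Corollary 1 permits. That distance is

$$\varepsilon_n(T):=\frac{(\log n)^\omega}{nr_n(T)}=\Big(\frac{\log n}n\Big)^{(T+d)/(2T+d)}(\log n)^{\omega-1}.$$

We begin with a pilot estimator obtained by Lepski's method [13]. Let $K$ be Lipschitz, compactly supported and of order $T+1$. Let

$$\mathcal H=\{2^{-j}:j\ge1,\ 2^{-dj}\ge(\log n)^2/n\},$$

with $n$ large enough for this set to be nonempty, and let $h_{\min}$ be its least element. Put $\hat M=2+\|p_n^K(h_{\min})\|_\infty$. Define $\tilde p_n=p_n^K(\hat h)$, where

$$\hat h=\max\Big\{h\in\mathcal H:\|p_n^K(h)-p_n^K(g)\|_\infty\le4C_0\hat M^{1/2}s_n(g)\text{ for all }g\in\mathcal H,\ g\le h\Big\}.$$

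Following the idea of [5], we then restrict attention to a ball around $F_n$. Enumerate the countable set $\mathcal Q$ of finite rational combinations of indicators of dyadic cubes in $\mathbb R^d$. Call $q\in\mathcal Q$ admissible if $\|F_q-F_n\|_\infty\le\varepsilon_n(T)$. If no $q$ is admissible, set $\hat F_n=F_n$. Otherwise, let $\hat p_n$ be the first admissible $q$ for which $\|q-\tilde p_n\|_\infty$ is within $1/n$ of its infimum over admissible functions, and set $\hat F_n=F_{\hat p_n}$.

**Theorem 3** *Let $d\ge1$.*

(i) *For every sample, $\|\hat F_n-F_n\|_\infty\le\varepsilon_n(T)$. Hence $\sqrt n(\hat F_n-F)$ converges in law in $\ell^\infty(\mathbb R^d)$ to the $P$-Brownian bridge, uniformly over all laws $P$ in the bounded Lipschitz metric.*

(ii) *For $0<t\le T$ and $D<\infty$ there is $C$ such that*

$$\inf_{p_0:\|p_0\|_{t,\infty}\le D}\Pr\big(\hat p_n\text{ exists and }\|\hat p_n-p_0\|_\infty\le Cr_n(t)\big)\to1.$$

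(iii) *If an integrable estimator has sup-norm error $O_P(r_n(T))$ at some $p_0\in\mathsf C^T(\mathbb R^d)$, then under $p_0$ the distance from its distribution function to $F_n$ is of order at least $\varepsilon_n(T)$.*

The main step is the following converse of Theorem 2, which also completes the proof of (2).

**Proposition 2** *Let $t,a>0$, $D\ge1$ and $n^{-1+a}\le\varepsilon_n\le n^{-1/2}$. With probability tending to one, uniformly over $\|p_0\|_{t,\infty}\le D$, there is $q\in\mathcal Q$ with*

$$\|F_q-F_n\|_\infty\le\varepsilon_n,\qquad\|q-p_0\|_\infty\lesssim\frac{(\log n)^\omega}{n\varepsilon_n}.$$

*Proof* It suffices to find $q\in L^1$ with these properties and with $\varepsilon_n/2$ in the first bound. Indeed, average such a $q$ over small dyadic cubes, set it to zero outside a large cube, and round its values to rationals. This changes $q$ arbitrarily little in $L^1$. It also increases $\|q-p_0\|_\infty$ arbitrarily little, because $p_0$ is uniformly continuous and vanishes at infinity.

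(I) *The region where $p_0$ is very small.* Call a unit lattice cube heavy if $p_0$ exceeds $n^{-4d-4}$ somewhere on it. By Hölder continuity, a heavy cube has probability at least $cn^{-(4d+4)(1+d/\min(t,1))}$. So for large $n$ there are at most $B=n^b$ heavy cubes, where $b=b(d,t)$ is a positive integer. They lie in a nonrandom set $A=\prod_iA_i$, where each $A_i$ is a union of exactly $B$ unit lattice intervals.

Cut each axis into $n^4$ intervals of equal marginal probability, and intersect the resulting $n^{4d}$ cells with $A^c$. With probability at least $1-(d+1)n^{-2}$, no slab contains two observations, and no piece of probability below $n^{-4d-3}$ contains any. On each piece $S$ put $q=p_0P_n(S)/P(S)$, with $0/0=0$.

On this event, both $q$ and $p_0$ lie in $[0,1/n]$ on $A^c$. The measures $q\,dx$ and $P_n$ agree on every piece, and an orthant differs from a union of cells only within $d$ slabs. Hence the distribution functions of their restrictions to $A^c$ differ by at most $d/n$.

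(II) *Reduction to the unit cube.* Map each $A_i$ increasingly onto $[0,1)$ with slope $1/B$, and let $\Theta:A\to[0,1)^d$ be the product map. It sends the traces of orthants to boxes anchored at the origin. Let $P'$ and $P_n'$ be the images of the restrictions of $P$ and $P_n$ to $A$, and let $\nu=P_n'-P'$. The density of $P'$ is at most $\kappa:=DB^d\ge n$.

We claim the following for any sequence $m$ with $\kappa\le2^m\le\kappa n^{1-a}$. With probability tending to one, there is a function $g$ on $[0,1)^d$ such that

$$\|g\|_\infty\le C_1\sqrt{\kappa/n}\;2^{m/2}m^{\omega-d/2},\qquad\|F_g-F_\nu\|_\infty\le C_1\sqrt{\kappa/n}\;2^{-m/2}m^{d/2},\tag{11}$$

where $C_1\ge1$ depends only on $d$.

Granting this, choose the least $m\ge1$ for which the second bound is at most $\varepsilon_n/3$. Then $2^m\asymp\kappa m^d/(n\varepsilon_n^2)$ and $m\asymp\log n$, so $m$ lies in the required range for large $n$. Set $q=p_0+B^{-d}g\circ\Theta$ on $A$. On this set $|q-p_0|\lesssim(\log n)^\omega/(n\varepsilon_n)$. Together with (I), we get $\|F_q-F_n\|_\infty\le\varepsilon_n/3+d/n\le\varepsilon_n/2$. It remains to prove (11).

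(III) *High frequencies.* We have $F_\nu(x)-F_{\Pi_m\nu}(x)=\nu(f_x-\Pi_mf_x)$. Apply Bernstein's inequality, using (3), at the points of the grid of mesh $8^{-m}$. With probability at least $1-2^{-m}$, at all these points,

$$|F_\nu(x)-F_{\Pi_m\nu}(x)|\lesssim\sqrt{\kappa2^{-m}m^d/n}+m^{d+1}/n\lesssim\sqrt{\kappa/n}\;2^{-m/2}m^{d/2}.\tag{12}$$

The last step holds for large $n$ because $\kappa2^{-m}\ge n^{a-1}$. The function $P_n'f_x$ is monotone in $x$, and $P'f_x+\nu(\Pi_mf_x)$ is Lipschitz with constant $O(\kappa+N_m)=O(4^m)$. So (12) extends to all $x$.

(IV) *Low frequencies.* On $S_m$ define the seminorm

$$[f]_m=\inf_{g\in L^\infty}\Big\{\frac{\|g\|_\infty}{2^{m/2}m^{\omega-d/2}}+\frac{\|F_{f-g}\|_\infty}{2^{-m/2}m^{d/2}}\Big\}.\tag{13}$$

Lemma 3 provides a constant $C_2=C_2(d)$ and a centered Gaussian element $W_m$ of $S_m$ with two properties. First, $\operatorname{Var}\langle W_m,f\rangle\ge\|f\|_2^2$ for $f\in S_m$. Second, $E\Psi(W_m)\to0$ for the convex function $\Psi(f)=([f]_m-C_2)_+$.

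Let $\gamma_i$ be independent standard normal variables, independent of the sample, and set

$$Z=n^{-1/2}\sum_{i:X_i\in A}\gamma_i\,\Pi_m\delta_{\Theta X_i}.$$

Symmetrization and Jensen's inequality, with $E|\gamma_i|=\sqrt{2/\pi}$, give

$$E\Psi\big(\sqrt{n/(12\pi\kappa)}\,\Pi_m\nu\big)\le E\Psi\big(Z/\sqrt{6\kappa}\big).\tag{14}$$

Given the sample, $Z$ is Gaussian with $\operatorname{Var}\langle Z,f\rangle=P_n'f^2$. By (17), we have $P_n'f^2\le6\kappa\|f\|_2^2$ for all $f\in S_m$, outside an event of probability at most $N_m2^{-6n\kappa/N_m}$. We always have $P_n'f^2\le N_m\|f\|_2^2$.

Increasing the covariance of a centered Gaussian vector increases the expectation of any convex function. The right side of (14) is therefore at most

$$E\Psi(W_m)+N_m^{3/2}\,2^{-6n\kappa/N_m}\,E[W_m]_m.$$

This tends to zero, since $E[W_m]_m$ is bounded, $N_m$ is polynomial in $n$, and $n\kappa/N_m\gtrsim n^a/m^{d-1}$. Thus $[\Pi_m\nu]_m\le(C_2+1)\sqrt{12\pi\kappa/n}$ with probability tending to one. Together with (12), this proves (11). □

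*Proof of Theorem 3* The bound in (i) holds by construction. The limit theorem follows because $\varepsilon_n(T)=o(n^{-1/2})$ and the orthants, being a VC class, are uniformly Donsker. Part (iii) is a case of Corollary 1.

For (ii), put $M=1+\|p_0\|_\infty$. With probability $1-O(\log n/n)$, the bound (8) holds for all $h\in\mathcal H$. For large $n$ this implies $M\le\hat M\le M+2$. Let $C_3h^t$ be the bias bound of Proposition 1 over the Hölder ball, and let $h_0'$ be the largest $h\in\mathcal H$ with $C_3h^t\le C_0s_n(h)$. Then $s_n(h_0')\asymp r_n(t)$, and

$$\|p_n^K(g)-p_0\|_\infty\le2C_0\sqrt M\,s_n(g)\qquad\text{for all }g\in\mathcal H,\ g\le h_0'.$$

It follows that $\hat h\ge h_0'$, and so

$$\|\tilde p_n-p_0\|_\infty\le6C_0\sqrt{M+2}\,s_n(h_0')\lesssim r_n(t).$$

By Proposition 2, with probability tending to one there is an admissible $q$ with $\|q-p_0\|_\infty\lesssim r_n(T)\le r_n(t)$. The definition of $\hat p_n$ then gives

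$$\|\hat p_n-p_0\|_\infty\le\|q-p_0\|_\infty+2\|\tilde p_n-p_0\|_\infty+1/n\lesssim r_n(t).\qquad\square$$

*Remark 1 (Assumptions.)* Theorem 3 covers the full Hölder balls on $\mathbb R^d$. The condition on the partial integrals $p_I$ is used only for the linear estimator of Theorem 1. We have not considered densities that are merely uniformly continuous, for which [5] proves consistency when $d=1$.

## 5 Appendix: Inequalities

### 5.1 Known inequalities

Let $\mathcal F$ be a countable $P$-centered class, bounded by $U$, with variances at most $s^2\le U^2$. Suppose that its $L^2(Q)$-covering numbers are at most $(AU/\tau)^v$ for all probability measures $Q$ and $0<\tau<U$, where $A>e$ and $v\ge2$. Talagrand's inequality and the moment bound in [5, (37) and (38)] give, with probability at least $1-2e^{-x}$,

$$\sup_{f\in\mathcal F}\Big|\sum_{i=1}^nf(X_i)\Big|\le C_v\big(\sqrt{ns^2y}+Uy\big),\qquad y=x+\log(5AU/s).\tag{15}$$

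Let $Y_i$ be i.i.d. centered vectors in $\mathbb R^N$ with identity covariance, and let $\gamma$ be standard normal. Bentkus [1] proved that, with an absolute constant $C$,

$$\sup_{\mathcal A\text{ convex}}\Big|\Pr\Big(n^{-1/2}\sum_{i=1}^nY_i\in\mathcal A\Big)-\Pr(\gamma\in\mathcal A)\Big|\le\frac{CN^{1/4}E|Y_1|_2^3}{\sqrt n}.\tag{16}$$

Let $M_i$ be independent positive semidefinite $N\times N$ matrices with $\|M_i\|\le b$ and $\|\sum_iEM_i\|\le\mu$. The matrix Chernoff bound [23, Theorem 1.1] implies

$$\Pr\Big(\Big\|\sum_iM_i\Big\|\ge6\mu\Big)\le N2^{-6\mu/b}.\tag{17}$$

Mallows' inequality [15] states that multinomial counts satisfy $\Pr(n_i\le x_i\text{ for all }i)\le\prod_i\Pr(n_i\le x_i)$.

Anderson's inequality states that a centered Gaussian measure of a symmetric convex set does not increase when the set is translated, or when the covariance is increased.

### 5.2 Approximation of the Brownian sheet

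Let $\mathbb B$ be the Brownian sheet on $[0,1]^d$, $d\ge2$. As $\delta\downarrow0$,

$$\phi(\delta):=-\log\Pr(\|\mathbb B\|_\infty\le\delta)\asymp\delta^{-2}(\log(1/\delta))^{2d-1}.\tag{18}$$

The case $d=2$ is in [21], and the upper bound for all $d$ is in [4]. The full statement is [3, Theorem 1.1], and also [24, Corollary 1.4]. The next lemma follows from (18) by the packing argument of Kuelbs and Li [12].

**Lemma 2** *There is $c_1=c_1(d)>0$ such that, with $R=c_1\delta^{-1}(\log(1/\delta))^{d-1/2}$,*

$$\Pr\Big(\inf_{\|g\|_2\le R}\|\mathbb B-F_g\|_\infty\le\delta\Big)\to0\quad\text{as }\delta\downarrow0.$$

*Proof* By (18) we can fix $A$, and then $c_1$, so that both $\phi(A\delta)$ and $2A^2R^2$ are at most $\phi(2\delta)/3$ for small $\delta$. Let $G_1,\dots,G_N$ be a maximal subset of the compact set $\{F_g:\|g\|_2\le R\}$ with mutual sup-distances above $\delta$.

The balls of radius $A\delta$ around the points $2AG_i$ are disjoint. By the Cameron–Martin formula and symmetry, each has probability at least $\exp\{-2A^2R^2-\phi(A\delta)\}$. Hence $N\le e^{2\phi(2\delta)/3}$. The event in the lemma is covered by the balls of radius $2\delta$ around the $G_i$. By Anderson's inequality, its probability is at most $Ne^{-\phi(2\delta)}\le e^{-\phi(2\delta)/3}$. □

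### 5.3 Bounded substitutes for Gaussian Haar sums

Let $\gamma_{k,R}$ be independent standard normal variables, and set

$$\xi_k=\sum_R\gamma_{k,R}\chi_{k,R},\qquad W_m=\sum_{|k|\le m}2^{|k|/2}\xi_k.$$

At each point $y$, the values $\xi_k(y)$ are independent and standard normal. Since $\|\chi_{k,R}\|_2^2\ge2^{-|k|}$, we have $\operatorname{Var}\langle W_m,f\rangle\ge\|f\|_2^2$ for $f\in S_m$. All constants below depend only on $d$.

**Lemma 3** *There is $C_2$ such that the seminorm (13) satisfies $E([W_m]_m-C_2)_+\to0$ as $m\to\infty$.*

For $d\ge2$, the union bound for the choice $g=W_m$ in (13) loses a factor $\sqrt m$. To avoid this loss, we replace each of the top layers of $W_m$ by a bounded function with nearly the same distribution function.

**Lemma 4** *Let $d\ge2$, let $M=\#\{k:|k|=l\}$, and let $V_l=M^{-1/2}\sum_{|k|=l}\xi_k$. For large $l$, with probability at least $1-2^{1-l}$, there is $g$ with $\|g\|_\infty\le C$ and $\|F_{g-V_l}\|_\infty\le C2^{-l}$.*

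The case $d=2$ combines the product of [18] with the structure familiar from planar Riesz products, see [22]. For $d\ge3$ we use a bounded multi-affine function and remove the low frequencies of its nonlinear part. Related devices appear in [24], in the construction of $L^1$ test functions.

*Proof* Put $z_k=\xi_k/\sqrt M$ for $|k|=l$. These functions are constant on each of $2^{dl}$ cubes, and $M\ge l$. By the chi-square and Gaussian tail bounds, the event

$$\Omega=\Big\{\sup_y\sum_kz_k(y)^2\le C_4,\ \ \max_{|k|=l,\,R}|\gamma_{k,R}|\le C_4\sqrt l\Big\}$$

has probability at least $1-2^{-l}$ for a suitable $C_4$.

*The case $d=2$.* Write $z_a$ for $z_{(a,l-a)}$, and let $g=\operatorname{Im}\prod_{a=0}^l(1+\mathrm iz_a)$. On $\Omega$ we have $|g|\le e^{C_4/2}$. Grouping the terms of the product by their smallest and largest index gives

$$g-V_l=-\operatorname{Im}\sum_{a<b}T_{ab},\qquad T_{ab}=z_az_b\prod_{a<e<b}(1+\mathrm iz_e).$$

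On each dyadic interval of length $2^{-(b-1)}$ in the first variable, $z_b$ has mean zero and the other factors of $T_{ab}$ are constant. The same holds for $z_a$ on the dyadic intervals of length $2^{-(l-a-1)}$ in the second variable. So only the box of shape $(b-1,l-a-1)$ that contains $x$ contributes to $F_{T_{ab}}(x)$. On that box $|z_az_b|$ is constant. Hence, on $\Omega$,

$$|F_{g-V_l}(x)|\le4e^{C_4/2}2^{-l}\sum_{a<b}2^{-(b-a)}|z_a(x)z_b(x)|\le4C_4e^{C_4/2}2^{-l}.$$

*The case $d\ge3$.* Here $M\ge l^2/2$. Replace each $\gamma_{k,R}$ by zero if its modulus exceeds $C_4\sqrt l$. Nothing changes on $\Omega$, and the coefficients remain independent and centered. Now $|z_k|\lesssim l^{-1/2}$ and $|V_l|\lesssim l^{d/2}$ always.

Let $s=18d$. Solving a Vandermonde system, choose complex $c_1,\dots,c_s$ with $\sum_bc_b(\mathrm ib)^e=1\{e=1\}$ for $0\le e<s$. Define

$$\Phi(z)=\operatorname{Re}\sum_{b=1}^sc_b\prod_k(1+\mathrm ibz_k),\qquad H(z)=\Phi(z)-\sum_kz_k.$$

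Then $H$ is affine in each $z_k$, and its expansion contains only elementary symmetric polynomials of degree $e\ge s$. These are bounded by $|z|_1^e/e!$. Therefore

$$|H(z)|\le C|z|_1^s\ \text{ if }|z|_1\le1,\qquad|\Phi(z)|\le C\exp(s^2|z|_2^2/2).\tag{19}$$

Put $u(y)=H(z(y))$ and $p=2l$. For large $l$ we have $ps^2\le M/2$, so

$$E|\Phi(z(y))|^p\le C^p(1-ps^2/M)^{-M/2}\le(C')^p.$$

Consequently $(E|u(y)|^p)^{1/p}\le Cl^{d/2}$.

Let $l'=l+\lceil2d\log_2l\rceil$. We show that the average $u_Q$ of $u$ is small on every dyadic box $Q$ of volume $2^{-l'}$. Fix such a box, of shape $r$, and let $y_1,\dots,y_p$ be independent uniform points of $Q$. Then $Eu_Q^p=E\prod_bu(y_b)$.

Put $w=\lceil(12d^2+2)\log_2l\rceil$. Call $k$ *near* if $k_i\le r_i+w$ for all $i$, and *far* otherwise. Since $|k|=l$ and $|r|=l'$, a near $k$ also satisfies $k_i\ge r_i-(l'-l)-(d-1)w$. There are thus $O((\log l)^d)$ near indices. Call $y_b$ *isolated* if, in every coordinate $i$, no other point lies in its dyadic interval of length $2^{-r_i-w}$.

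Condition on the points. If $y_b$ is isolated and $k$ is far, then the box of shape $k^-$ that contains $y_b$ contains no other point. Its coefficient therefore occurs only in the factor $u(y_b)$. As $H$ is affine in each variable, integrating out these coefficients sets the far arguments to zero in every isolated factor. By (19), each such factor is then at most

$$C\big((\log l)^dl^{-1/2}\big)^s\le l^{-s/3}$$

in modulus. Hölder's inequality bounds the expected modulus of the product of the remaining factors by $(Cl^{d/2})^p$.

Suppose that fewer than $p/2$ points are isolated. Then in some coordinate at least $p/(2d)$ points share their interval, so at least $p/(4d)$ points fall in an interval occupied by an earlier point. This has probability at most $d2^p(p2^{-w})^{p/(4d)}\le d2^pl^{-3dp}$. For large $l$ we conclude that

$$Eu_Q^p\le(Cl^{d/2})^p\big(l^{-sp/6}+d2^pl^{-3dp}\big)\le l^{-2dp}.$$

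There are at most $4^l$ boxes $Q$. By Markov's inequality, $\max_Q|u_Q|\le l^{-d}$ with probability at least $1-4^ll^{-dp}\ge1-2^{-l}$.

Work on the intersection of this event with $\Omega$. Every dyadic box of larger volume is a disjoint union of boxes $Q$. So $\|E_ku\|_\infty\le l^{-d}$ for all $|k|\le l'$, and

$$\|\Pi_{l'}u\|_\infty\le2^d(l'+1)^dl^{-d}\le C.$$

By (19), the function $g=\Phi(z(\cdot))-\Pi_{l'}u$ is bounded by a constant. Finally, $g-V_l=u-\Pi_{l'}u$, so (3) gives

$$|F_{g-V_l}(x)|=\Big|\int u\,(f_x-\Pi_{l'}f_x)\Big|\lesssim l^{d/2}\,2^{-l'}l^{d-1}\lesssim2^{-l}.\qquad\square$$

*Proof of Lemma 3* The function $W_m$ is constant on each of $2^{dm}$ cubes and has pointwise variance $O(2^mm^{d-1})$. Hence

$$\|W_m\|_\infty\lesssim2^{m/2}m^{d/2},\tag{20}$$

both in quadratic mean and with probability at least $1-2^{-m}$. Taking $g=W_m$ in (13) shows that $E[W_m]_m^2\lesssim m$. By the Cauchy–Schwarz inequality, it suffices to prove $[W_m]_m\le C_2$ outside an event of probability $o(1/m)$. For $d=1$ this is (20).

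For $d\ge2$, let $m_0=m-\lceil\log_2m\rceil$. For $m_0<l\le m$, let $g_l$ be the function from Lemma 4, and let $M_l\lesssim m^{d-1}$ be the corresponding value of $M$. Put

$$g=W_{m_0}+\sum_{m_0<l\le m}2^{l/2}M_l^{1/2}g_l.$$

Outside an event of probability $O(2^{-m_0})$, Lemma 4 and (20) give

$$\|g\|_\infty\lesssim2^{m_0/2}m^{d/2}+2^{m/2}m^{(d-1)/2}\lesssim2^{m/2}m^{\omega-d/2}$$

and

$$\|F_{W_m-g}\|_\infty\lesssim\sum_{l>m_0}2^{-l/2}m^{(d-1)/2}\lesssim2^{-m/2}m^{d/2}.\qquad\square$$
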